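# Distributed Machine Learning with Differential Privacy at Non-private Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several data providers train a convex model, and everything they transmit must be differentially private. Known methods attain the optimal error only with polynomially more gradient evaluations than non-private methods, unless the loss is very smooth. We remove this overhead. For $n$ records and condition number $\kappa$, our protocol attains the optimal private error with $n+\sqrt{n\kappa}$ gradient evaluations. It simultaneously uses $\sqrt\kappa$ rounds whenever $\kappa\le\alpha^{-2}$, where $\alpha$ is the relative error of one private gradient. For every convex Lipschitz loss, smooth or not, and any number of heterogeneous providers, we obtain the optimal population risk with $n$ subgradient evaluations. All bounds hold up to logarithmic factors. The method matches tree-correlated privacy noise with friction on every time scale, and its analysis uses entropy in place of distance to the optimum.

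**Keywords:** Differential privacy · Distributed machine learning · Variance reduction · Correlated noise · Gradient complexity

## 1 Introduction

Institutions that train a model together over observable links care about accuracy, local computation and the number of communication rounds. Ding et al. [10] sought to control all three with PS-ADMM, which solves each local ADMM subproblem by noisy variance-reduced gradient steps. Their privacy theorem, however, applies only when a provider with $M$ records takes $\Omega(\epsilon M^2)$ steps, and their error bound is linear in $1/M$ rather than quadratic. This leaves open whether the savings of variance reduction survive when every message must be private.

Without privacy, a smooth, strongly convex problem with $n$ records takes about $n+\sqrt{n\kappa}$ gradient evaluations and $\sqrt\kappa$ rounds [1]. Both are optimal in high dimension in the standard models [4,26]. With privacy, Lowy and Razaviyayn [20] identified the optimal error, and Gao et al. [15] attained it for heterogeneous populations with an accelerated number of rounds. These methods rely on amplification by subsampling, which for $K$ rounds calls for batches of about $M/\sqrt K$ records. The resulting overhead of $\sqrt K$ appears in the $n^{9/8}$ gradient bound of [15].

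Two routes to linear time are known. The first hides the iterates inside a trusted curator [13], which our setting lacks. The second privatizes gradient differences [8,23,28]. It is optimal only when the smoothness $L$, diameter $D$ and Lipschitz constant $G$ satisfy $LD=O(G)$. For non-smooth losses, the best published bound we know is polynomially superlinear in high dimension, even with a curator [6].

We take a different route, with the following contributions.

- We give a momentum method that reads gradients only through the binary tree mechanism. We prove that the correlated noise costs only logarithmic factors, for any strongly convex objective (Theorem 2).
- For smooth losses, we obtain optimal error together with the non-private gradient and round complexities (Theorem 3).
- For all convex Lipschitz losses, we obtain optimal population risk with a nearly linear number of subgradients (Theorem 4 and Corollary 1).

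Several ingredients are borrowed. The tree mechanism is from [7,12]; its use in DP-FTRL [18] gives a suboptimal rate for general convex losses. Refreshing momenta comes from Hamiltonian Monte Carlo [11], and matching noise to friction is the fluctuation–dissipation principle [19]. Related uses of momentum and Gibbs measures appear in [9,14,16]. We also use SVRG [17,27], parallel Picard iteration [3,25], recursive regularization [2], accelerated proximal steps [22] and localization [13]. The new parts are the reweighted tree, its entropy analysis, and a private form of Picard iteration.

Section 2 sets up the problem and the basic iteration. Section 3 gives the protocol and Sect. 4 its guarantees. Section 5 compares costs and Sect. 6 concludes.

## 2 Problem Statement and Preliminaries

### 2.1 Problem Statement

A server is connected to $N$ providers. Provider $i$ holds $M_i$ records. These sizes are public and may differ, and $n=\sum_iM_i\ge2$. Record $m$ defines a convex, $G$-Lipschitz loss $l_m:\mathbb R^p\to\mathbb R$. The task is to minimize

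$$F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{m=1}^nl_m(x).$$

The regularizer $g$ is public, closed, proper and $\mu$-strongly convex. It may include the indicator of a convex set, and the server can evaluate its proximal map. We write $F^*=\min F$. When the losses are $L$-smooth, we take $L\ge\mu$ without loss of generality and put $\kappa=L/\mu$.

A round consists of messages from the server followed by replies. Gradient evaluations are counted per record and summed over providers.

### 2.2 Preliminaries

Two inputs are neighbors if one record is replaced. We call a protocol **$\omega$-private** if its full transcript satisfies $(\omega^2/2)$-zero-concentrated differential privacy, even when the server's coins and the other providers' data and coins are revealed.

We use the following facts from [5]. Adaptive Gaussian releases with sensitivities $\Delta_k$ and standard deviations $\sigma_k$ are $\omega$-private with $\omega^2=\sum_k\Delta_k^2/\sigma_k^2$. Squared parameters add under composition. For $\epsilon\le1$ and $\delta\le1/3$, the choice $\omega=\epsilon/(2\sqrt{\ln(1/\delta)})$ gives $(\epsilon,\delta)$-differential privacy.

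Throughout, $\omega\le1$ and

$$\alpha=\frac{\sqrt{Np}}{\omega n}\ \ge\ \frac1n .$$

For equal sizes, $\alpha=2\sqrt{p\ln(1/\delta)}/(\epsilon M\sqrt N)$. The target error is $G^2\alpha^2/\mu$, which is optimal up to logarithms under the conditions in [20]. The notation $\tilde O$ hides powers of $\log n$ and $\log\kappa$, or of $\log K$ in Theorem 4.

### 2.3 Multiscale Momentum

Let $\Psi:\mathbb R^p\to\mathbb R$ be $(\mu/2)$-strongly convex. Let $q_1(\cdot),q_2(\cdot),\dots$ be independent random maps with $\mathbb E\,q_t(x)\in\partial\Psi(x)$ and $\|q_t(x)\|\le C(1+\|x\|)$ for some $C$. Fix $T=2^J\ge64$ and $\sigma>0$, and set

$$\gamma=\frac{800}{\mu T^2},\qquad a_0=\dots=a_{J-1}=J^{-1/2},\qquad a_J=1.$$

**Algorithm 1. Multiscale Momentum from a point $z$**

1. Draw $x_0\sim\mathcal N(z,\gamma^2\sigma^2I)$ and $u_0,\dots,u_J\sim\mathcal N(0,\sigma^2I)$ independently.
2. For $t=1,\dots,T$:
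   - (a) Set $x_t=x_{t-1}+\gamma\sum_ja_ju_j$.
   - (b) Set $u_j\leftarrow u_j-a_jq_t(x_t)$ for all $j$.
   - (c) For each $j<J$ with $2^j\mid t$, redraw $u_j\sim\mathcal N(0,\sigma^2I)$.

Let $B_{j,k}=\{k2^j+1,\dots,(k+1)2^j\}$. We call it a *left block* if $j<J$ and $k$ is even. There are $T-1$ left blocks in $\{1,\dots,T\}$. Let $\xi_{j,0},\xi_{j,1},\dots$ be the successive draws of $u_j$, and put $c_j=\sum_{j'>j}a_{j'}^2\in[1,2)$.

**Lemma 1.** *With $k_j=\lfloor(t-1)/2^j\rfloor$,*

$$\frac{x_t-x_{t-1}}\gamma=\xi_{J,0}+\sum_{j<J}\frac{\xi_{j,k_j}}{\sqrt J}-\sum_{j:\,k_j\text{ odd}}c_j\sum_{t'\in B_{j,k_j-1}}q_{t'}(x_{t'}).$$

*Proof.* See Appendix A.1.

### 2.4 Privacy Concerns

An eavesdropper sees every iterate. By Lemma 1, each left-block sum is masked by its own Gaussian vector, and each gradient enters at most $J$ sums. Privacy therefore needs no subsampling argument.

Two difficulties remain. First, a noise vector is reused after later gradients have reacted to it, so the usual martingale analysis fails. Second, the $T$ steps are sequential. Theorem 2 resolves the first difficulty, and the next section resolves the second.

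## 3 Distributed Multiscale Momentum with Differential Privacy

The protocol runs $S=\lceil20\ln n\rceil$ epochs, starting at $z_0=\arg\min g$. An epoch begins at an anchor $z$ with a private estimate $\lambda$ of $\nabla f(z)$. As in ADMM, the server handles $g$ through

$$e(x)=\min_y\Big\{g(y)+\langle\lambda,y\rangle+\frac\rho2\|y-x\|^2\Big\},$$

whose minimizer we denote by $\pi(x)$. The function $e$ is $\rho$-smooth, with $\nabla e(x)=\rho(x-\pi(x))$. It is $(\mu/2)$-strongly convex when $\rho\ge\mu$.

Step $t$ has $b$ *slots*, each holding an independent uniform record index. Let $d_t(x)$ be the average of $\nabla l_m(x)-\nabla l_m(z)$ over these slots. The epoch simulates Algorithm 1 with $q_t=d_t+\nabla e$.

**Parameters.** Let $\rho=100L$, and let $T=2^J$ be the least power of two that is at least $10^8\kappa$. Set

$$b=\lceil n/T\rceil,\quad U=\lceil6Tb/n+3\log_2n\rceil,\quad R=\lceil\log_2(T^2bn^2)\rceil,\quad G_r=2^{2-r}G,$$

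$$s=\frac{U\sqrt{8SJR}}{b\,\omega},\quad \nu^2=Ns^2\sum_{r=1}^RG_r^2,\quad\sigma^2=4J\nu^2,\quad\Lambda=s\sqrt N\Big(\sqrt p+\sqrt{2\ln(TRn^2)}\Big).$$

Let $W$ be the largest power of two satisfying

$$400\gamma LW^2\le1,\qquad16\gamma LWJ\Lambda\le1,\tag{1}$$

and let $W=1$ if there is none. Split the steps into consecutive *windows* of length $W$.

Given values $Y_B$ for the left blocks, the server computes a path by

$$\frac{x_t-x_{t-1}}\gamma=\xi_{J,0}+\sum_{j<J}\xi'_{j,k_j}-\sum_{j:\,k_j\text{ odd}}c_j\Big(Y_{B_{j,k_j-1}}+\sum_{t'\in B_{j,k_j-1}}\nabla e(x_{t'})\Big).\tag{2}$$

Here $x_0$ and $\xi_{J,0}$ are as in Algorithm 1. The $\xi'_{j,k}$ are independent centered Gaussians, with covariance $4\nu^2I$ for even $k$ and $(4-c_j^2)\nu^2I$ for odd $k$. The server draws all of these once per epoch.

**Algorithm 2. One private epoch from anchor $z$**

1. The server draws and publishes the slots. If some record fills more than $U$ slots, return $z$.
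2. Each provider sends the sum of its gradients at $z$ plus $\mathcal N(0,8SG^2\omega^{-2}I)$. The total divided by $n$ is $\lambda$. Set all $Y_B=0$.
3. For each window in order, perform sweeps $r=1,\dots,R$:
   - *Server.* Compute the points $x_t^{(r)}$ of this window from (2), using the current $Y_B$. Send each point to the owners of its slots.
   - *Provider.* For each owned slot $(t,m)$, compute $\nabla l_m(x_t^{(r)})-\nabla l_m(x_t^{(r-1)})$, where $x_t^{(0)}=z$. Clip it to norm $G_r$ and store it as the slot's $r$-th increment.
   - *Provider.* For each left block $B$ that ends in this window and contains an owned slot, send $1/b$ times the sum of the owned $r$-th increments in $B$, plus $\mathcal N(0,s^2G_r^2I)$.
   - *Server.* For each left block $B$ ending in this window, add the replies to $Y_B$. Pad with Gaussian noise so that the noise added in this sweep has covariance $Ns^2G_r^2I$.

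   After sweep $R$, apply (2) once more to fix the window's final points $x_t=x_t^{(R+1)}$.
4. Let $z^+=\frac1T\sum_{t=1}^T\pi(x_t)$. Return $z^+$ if $g(z^+)\le g(z_0)+2G^2/\mu$, and $z_0$ otherwise.

The corrections shrink geometrically, so the noise that hides them shrinks too. This lets a whole window be computed in $R$ rounds.

**Theorem 1 (Privacy).** *The $S$ epochs together are $\omega$-private.*

*Proof.* Fix the slots and the server's coins. Given the preceding transcript, an increment depends only on its own record. If the replaced record fills $U_B$ slots of $B$, the release for $(B,r)$ has sensitivity at most $2G_rU_B/b$.

Blocks of one length are disjoint, so $\sum U_B^2\le U^2$ over them. The block releases of an epoch therefore contribute at most $4JRU^2/(bs)^2=\omega^2/(2S)$ to the squared privacy parameter. Step 2 has sensitivity $2G$ and contributes the same amount. Summing over epochs gives $\omega^2$. ∎

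## 4 Convergence Analysis

The central estimate needs no smoothness.

**Theorem 2 (Convergence).** *Let $\Delta=\Psi-\min\Psi$ and $\tau=\gamma\sigma^2$. Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\Delta(x_t)\le\frac45\Big(\mathbb E\Delta(x_0)+\gamma\sum_{t=1}^T\mathbb E\|q_t(x_t)\|^2+3Jp\tau\Big).$$

*Proof.* See Appendix A.2.

Noise is injected about $2T$ times, but its cost is only of order $Jp\tau$. The reason is that a redraw never increases the expected energy minus $\tau$ times the entropy.

**Theorem 3 (Utility Bound, Smooth Losses).** *For $L$-smooth losses there is an $\omega$-private protocol whose output satisfies*

$$\mathbb EF(\hat x)-F^*=\tilde O(G^2\alpha^2/\mu).$$

*It uses $\tilde O(n+\sqrt{n\kappa})$ gradient evaluations and $\tilde O(\sqrt\kappa+\kappa\alpha)$ rounds. In particular, it uses $\tilde O(\sqrt\kappa)$ rounds when $\kappa\le\alpha^{-2}$.*

*Proof.* See Appendix A.4.

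The value $\alpha^{-2}$ is where smoothness stops restricting the loss at this accuracy. Every convex $G$-Lipschitz loss is within $G^2\alpha^2/(2\mu)$ of its $(\mu/\alpha^2)$-smooth Moreau envelope.

**Theorem 4 (Utility Bound, Non-smooth Losses).** *For every integer $K\ge1$ there is an $\omega$-private protocol with*

$$\mathbb EF(\hat x)-F^*=\tilde O\Big(\frac{G^2}\mu\Big(\alpha^2+\frac1K\Big)\Big)$$

*that uses $\tilde O(n+K)$ subgradient evaluations and $\tilde O(K)$ rounds.*

*Proof.* See Appendix A.5.

**Corollary 1 (Population Risk).** *Let each provider hold $M\ge\lceil\log_2n\rceil$ samples from its own distribution, with all samples independent. Let $P$ be the average of the providers' population risks, and let $\mathcal C$ be a closed convex set of diameter $D$. Suppose $\chi=\alpha+n^{-1/2}\le1$. Then an $\omega$-private protocol finds $\hat x\in\mathcal C$ with*

$$\mathbb EP(\hat x)-\min_{\mathcal C}P=\tilde O(GD\chi)$$

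*using $\tilde O(n)$ subgradient evaluations. It takes $\tilde O(\chi^{-2})$ rounds in general. If the losses are $L$-smooth with $LD\le G/\chi$, it takes $\tilde O(1+\sqrt{LD/(G\chi)})$ rounds.*

*Proof.* See Appendix A.6.

## 5 Performance Analysis

Our comparison is analytical. The table uses the setting of [15]: $p=\Theta(M)$, $\epsilon=\Theta(1)$, $G=D=1$ and $n=NM$. Every row attains the optimal population risk, and logarithms are omitted.

| Loss | Method | Rounds | Gradient evaluations |
|---|---|---|---|
| $L=1$ | [15] | $n^{1/4}$ | $Nn^{1/4}+n^{9/8}$ |
| | Corollary 1 | $n^{1/4}$ | $n$ |
| $L=\sqrt n$ | [15] | $n^{1/2}$ | $Nn^{1/2}+n^{5/4}$ |
| | Corollary 1 | $n^{1/2}$ | $n$ |
| Non-smooth | [15], subgradients | $n$ | $Nn+n^{3/2}$ |
| | [15], smoothing | $N^{1/2}M^{3/4}$ | $N^{3/2}M^{3/4}+N^{5/4}M^{11/8}$ |
| | Corollary 1 | $n$ | $n$ |

The remaining work is small. Each gradient evaluation accounts for $\tilde O(1)$ vector operations, transmitted vectors and proximal maps.

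The results have the following limitations.

- A message may contain many vectors, so the round bound is not a bound on bits.
- Losses are queried outside $\mathcal C$ and must be defined there.
- The constants and logarithmic factors are large and have not been optimized.
- For $\kappa>\alpha^{-2}$, Theorem 3 does not give $\tilde O(\sqrt\kappa)$ rounds.
- We prove no new lower bounds. Optimality refers to [4,20,26] under their hypotheses.

Menart and Nikolov [21] state a lower bound for non-smooth optimization through private minibatch oracles which, in high dimension, exceeds the cost in Theorem 4. Our messages sum gradients taken at many different points, and Theorem 4 implies that such a bound cannot cover messages of this kind. We have not re-examined their proof.

## 6 Conclusions

Making every message private does not polynomially increase the gradient complexity of distributed convex learning. For $\kappa\le\alpha^{-2}$, it does not polynomially increase the number of rounds either. It remains open whether the same guarantees hold with only $\tilde O(1)$ vectors per message.

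## A Appendix

### A.1 Proof of Lemma 1

Just before step $t$,

$$u_{j'}=\xi_{j',k_{j'}}-a_{j'}\sum_{t'=k_{j'}2^{j'}+1}^{t-1}q_{t'}(x_{t'}).$$

By the binary expansion of $t-1$, the range of summation is the disjoint union of the blocks $B_{j,k_j-1}$ with $j<j'$ and $k_j$ odd. Multiply by $a_{j'}$ and sum over $j'$. ∎

### A.2 Proof of Theorem 2

Let $x^\circ$ minimize $\Psi$, and write $q_t=q_t(x_t)$. For the state $(x,u_0,\dots,u_J)$, define

$$\mathcal K=\frac\gamma2\sum_j\|u_j\|^2,\qquad H=\Delta(x)+\mathcal K,\qquad\Phi=\mathbb EH-\tau h,$$

where $h$ is the differential entropy of the state. A subscript $t$ denotes the value after step $t$. Linear growth of $q_t$ makes all second moments and expected energies finite. The entropies are therefore bounded above, and the steps below show inductively that they are bounded below.

**Steps (a) and (b).** Since $\sum_ja_j^2=2$, these steps change $H$ by

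$$\Psi(x_t)-\Psi(x_{t-1})-\langle q_t,x_t-x_{t-1}\rangle+\gamma\|q_t\|^2.$$

Given the earlier state, the mean of $q_t$ is a subgradient at $x_t$. By convexity, the expected change is at most $\gamma\mathbb E\|q_t\|^2$.

Step (a) translates $x$ by a function of $u$. For a fixed map $q_t(\cdot)$, step (b) translates $u$ by a function of $x$. Both are bijections that preserve Lebesgue measure, and hence entropy. The map $q_t(\cdot)$ is independent of the earlier state, and removing the conditioning on it cannot decrease entropy. So $\Phi$ rises by at most $\gamma\mathbb E\|q_t\|^2$.

**Step (c).** Before a redraw, $h\le h(\text{rest})+h(u_j)$, and afterwards equality holds. The law $\mathcal N(0,\sigma^2I)$ minimizes $\frac\gamma2\mathbb E\|u_j\|^2-\tau h(u_j)$. So a redraw does not increase $\Phi$.

With $Q=\gamma\sum_{t=1}^T\mathbb E\|q_t\|^2$, we conclude that

$$\mathbb EH_t\le\mathbb E\Delta(x_0)+\frac{(J+1)p\tau}2+Q+\tau(h_t-h_0).\tag{3}$$

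**Bounding the entropy.** Entropy is at most cross-entropy against any density. Use the product of $\mathcal N(x^\circ,(64\tau/\mu)I)$ and $J+1$ copies of $\mathcal N(0,32\sigma^2I)$. Since $\Delta(x)\ge\frac\mu4\|x-x^\circ\|^2$, subtracting the Gaussian entropy $h_0$ gives

$$h_t-h_0\le\frac{\mathbb EH_t}{32\tau}+\frac p2\Big(\ln\frac{64}{\gamma\mu}-1\Big)+\frac{(J+1)p}2(\ln32-1).$$

Insert this into (3) and use $\gamma\mu=800/4^J$. For all $0\le t\le T$,

$$\mathbb EH_t\le\bar H:=\frac{32}{31}\big(\mathbb E\Delta(x_0)+Q+3Jp\tau\big).$$

**Contraction.** Let $V_t=\langle u_J,x_t-x^\circ\rangle$ after step $t$. The momentum $u_J$ is never redrawn. Writing $u_J^-$ for its value before step $t$,

$$V_t-V_{t-1}=\langle u_J^-,x_t-x_{t-1}\rangle-\langle q_t,x_t-x^\circ\rangle.$$

By Cauchy–Schwarz, the first inner product is at most $2\sqrt2\,\mathcal K_{t-1}\le3\mathcal K_{t-1}$. The second has mean at least $\mathbb E\Delta(x_t)$. Also $\mathbb EV_0=0$, and

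$$|V_T|\le\sqrt{2\mathcal K_T/\gamma}\,\sqrt{4\Delta(x_T)/\mu}\le TH_T/20.$$

Put $\Sigma=\sum_{t=1}^T\mathbb E\Delta(x_t)$. Summing over $t$ and using $\mathbb E\Delta(x_T)\le\bar H$ gives

$$\Sigma\le3\sum_{t=0}^{T-1}\big(\bar H-\mathbb E\Delta(x_t)\big)+\frac{T\bar H}{20}\le\Big(3T+3+\frac T{20}\Big)\bar H-3\Sigma.$$

As $T\ge64$, we get $\Sigma/T\le\frac{31}{40}\bar H$, which is the claim. ∎

### A.3 Basic Lemmas

The *ideal epoch* omits the tests in Steps 1 and 4 and runs (2) sequentially with

$$Y_B=\sum_{t\in B}d_t(x_t)+\mathcal N(0,\nu^2I).$$

Each level $j<J$ of (2) then carries total noise variance $4\nu^2=\sigma^2/J$. By Lemma 1, the path has the law of Algorithm 1 with $q_t=d_t+\nabla e$.

Since $Tb\ge n$, we have $U/b=\tilde O(T/n)$. Consequently,

$$\Lambda=\tilde O(T\alpha),\qquad Jp\tau=\tilde O(G^2\alpha^2/\mu).\tag{4}$$

**Lemma 2.** *The ideal epoch satisfies*

$$\mathbb EF(z^+)-F^*\le0.9\,(F(z)-F^*)+\tilde O(G^2\alpha^2/\mu).$$

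*Proof.* We use the following inequality [27]. If $\psi$ is convex and $y$ minimizes $f+\psi$, then

$$\frac1n\sum_m\|\nabla l_m(x)-\nabla l_m(y)\|^2\le2L\operatorname{gap}(x),$$

where gap denotes suboptimality for $f+\psi$. It follows that

$$\frac1n\sum_m\|\nabla l_m(x)-\nabla l_m(z)\|^2\le4L\big(\operatorname{gap}(x)+\operatorname{gap}(z)\big).\tag{5}$$

Condition on $\zeta=\lambda-\nabla f(z)$, and define

$$\varphi=f-\langle\nabla f(z),\cdot\rangle,\quad\Psi=\varphi+e,\quad\tilde F=F+\langle\zeta,\cdot\rangle,\quad\Gamma=\tilde F-\min\tilde F.$$

Then $\Psi\le\tilde F$ and $\mathbb Eq_t(x)=\nabla\Psi(x)$. For $y=\pi(x)$, convexity of $\varphi$ and (5) give

$$\tilde F(y)-\Psi(x)=\var\phi(y)-\varphi(x)-\tfrac\rho2\|y-x\|^2\le\frac{\|\nabla\varphi(y)\|^2}{2\rho}\le0.02\big(\Gamma(y)+\Gamma(z)\big).$$

Taking $x$ to minimize $\Psi$ shows that $0\le\min\tilde F-\min\Psi\le0.02\,\Gamma(z)$. Hence

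$$\Delta(z)\le1.02\,\Gamma(z),\qquad0.98\,\Gamma(\pi(x))\le\Delta(x)+0.02\,\Gamma(z).\tag{6}$$

The function $\Psi$ is $101L$-smooth. Therefore $\mathbb E\Delta(x_0)\le\Delta(z)+p\tau$ and $\|\nabla\Psi\|^2\le202L\Delta$. Bounding the variance of $q_t$ by (5), applied to $\Psi$, yields

$$\mathbb E\|q_t(x)\|^2\le206L\big(\Delta(x)+\Delta(z)\big).$$

Let $A=\frac1T\sum_t\mathbb E\Delta(x_t)$. Since $206\gamma TL\le0.002$, Theorem 2 gives

$$A\le0.8\big(1.002\,\Delta(z)+0.002A+4Jp\tau\big).$$

Thus $A\le0.82\,\Gamma(z)+3.3Jp\tau$. By (6) and convexity,

$$0.98\,\mathbb E\Gamma(z^+)\le0.84\,\Gamma(z)+3.3Jp\tau.$$

The functions $F$ and $\tilde F$ are $\mu$-strongly convex and differ by $\langle\zeta,\cdot\rangle$. Young's inequality therefore gives

$$0.98(F-F^*)\le\Gamma+25\|\zeta\|^2/\mu,$$

and the same bound with $\Gamma$ and $F-F^*$ exchanged. To finish, use $0.84/0.98^3<0.9$, the identity $\mathbb E\|\zeta\|^2=8SG^2\alpha^2$, and (4). ∎

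**Lemma 3.** *Algorithm 2 and the ideal epoch can be coupled so that, with probability at least $1-3/n^2$, the test in Step 1 passes and their points $z^+$ coincide.*

*Proof.* By the Chernoff bound, a given record fills more than $U$ slots with probability at most $2^{-U}\le n^{-3}$. So the test fails with probability at most $n^{-2}$.

Call a block *good* if, for every $r$, its total noise in sweep $r$ has norm at most $\Lambda G_r$. By Gaussian concentration, all blocks are good except with probability $n^{-2}$.

Fix $t$, and suppose all blocks ending before $t$ are good. Let $E_r$ be the maximum of $\|x_{t'}^{(r+1)}-x_{t'}^{(r)}\|$ over $t'\le t$ in the window of $t$.

At any such step, the terms of (2) that differ between the two paths come from at most $J$ disjoint blocks. These blocks lie inside the window, because longer blocks end only at window boundaries. In sweep $r$, each of their values $Y_B$ changes by at most $(|B|+\Lambda)G_r$. Therefore

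$$E_r\le2\gamma W\big((W+J\Lambda)G_r+W\rho E_r\big).$$

Under (1), this gives $LE_r\le4\gamma LW(W+J\Lambda)G_r\le G_r/2$. If $W=1$, then $E_r=0$ directly.

First increments have norm at most $2G=G_1$, and $(r+1)$-st increments have norm at most $LE_r\le G_{r+1}$. So nothing is clipped up to step $t$. The increments at step $t$ telescope to $d_t(x_t^{(R)})$, which is within $G_R/2$ of $d_t(x_t)$.

Now give both epochs the same slots and the same $\lambda$, $x_0$, $\xi_{J,0}$ and $\xi'$. Reveal the blocks in order of their last step, revealing the noise of all $R$ sweeps of a block together.

For $t\in B$, every point $x_t^{(r)}$ is determined before $B$ is revealed. So the final $Y_B$ is conditionally Gaussian with covariance $\nu^2I$. Suppose the earlier blocks are good and agree in the two epochs. Then the mean of $Y_B$ is within $TG_R/2$ of the ideal mean.

Since $\nu\ge2G/b$, a maximal coupling at this block fails with probability at most $TG_R/(4\nu)\le Tb2^{-R}$. There are fewer than $T$ blocks, so these probabilities sum to at most $n^{-2}$. ∎

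### A.4 Proof of Theorem 3

**The basic protocol.** Strong convexity of $g$ and the Lipschitz bound on $f$ give $F(z_0)-F^*\le G^2/(2\mu)$. Writing $X=g(y)-g(z_0)$, they also give

$$|F(y)-F(z_0)-X|\le G\sqrt{2X/\mu}.$$

So the test in Step 4 never increases $F$, and every anchor has gap at most $5G^2/\mu$. By Lemma 3, Algorithm 2 obeys the recursion of Lemma 2 with an additional term $15G^2/(\mu n^2)$. Since $0.9^S\le n^{-2}\le\alpha^2$, the final error is $\tilde O(G^2\alpha^2/\mu)$.

An epoch uses at most $n+(R+1)Tb=\tilde O(n+\kappa)$ gradients and $1+RT/W$ rounds. By (1) and (4),

$$T/W=O(\sqrt\kappa+\kappa J\Lambda/T)=\tilde O(\sqrt\kappa+\kappa\alpha).$$

This proves the theorem for $\kappa\le n$.

**Acceleration.** Suppose $\kappa>n$, and set

$$\beta=L/n,\quad\theta=\sqrt{\mu/(\beta+\mu)},\quad I=\lceil2\theta^{-1}\ln n\rceil,\quad K=\lceil\log_2n\rceil.$$

We perform $I$ outer iterations, each making $K+3$ private calls with parameter $\omega/\sqrt{I(K+3)}$. A call is either the basic protocol or one Gaussian release of the full gradient. The whole procedure is then $\omega$-private.

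For a suitable $\eta=\tilde O(G\alpha\sqrt I)$, a gradient release has mean squared error at most $\eta^2$. Likewise, a call with a $\beta'$-strongly convex regularizer has mean squared distance at most $(\eta/\beta')^2$ from its minimizer.

*An approximate proximal step.* Given a public point $y$, put $\beta_k=2^k\beta$ and

$$g_0=g+\tfrac\beta2\|\cdot-y\|^2,\qquad g_{k+1}=g_k+\tfrac{\beta_k}2\|\cdot-w_k\|^2.$$

Here $w_k$, for $0\le k\le K$, is the output of the basic protocol on $f+g_k$. The regularizer $g_k$ is $\beta_k$-strongly convex.

Let $w_k^*$ be the exact minimizer and $\varepsilon_k=\|w_k-w_k^*\|$. Comparing the objective values at $w_k^*$ and $w_{k+1}^*$ shows that $\|w_{k+1}^*-w_k\|\le\varepsilon_k$. Hence $\|w_{k+1}-w_k\|\le\varepsilon_k+\varepsilon_{k+1}$.

Release $\lambda=\nabla f(w_K)+\zeta$, and let $w$ minimize $\langle\lambda,\cdot\rangle+g_K$. The point $w_K^*$ solves the same problem with $\nabla f(w_K^*)$ in place of $\lambda$. Since $\beta_K\ge L$,

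$$\|w-w_K^*\|\le\varepsilon_K+\|\zeta\|/\beta_K.$$

Summing a geometric series gives $(\mathbb E\|w-w_k\|^2)^{1/2}=O(\eta/\beta_k)$ for every $k$. By optimality of $w$, the public vector

$$\psi=-\lambda-\beta(w-y)-\sum_{k<K}\beta_k(w-w_k)$$

lies in $\partial g(w)$. So $d=\nabla f(w)+\psi$ lies in $\partial F(w)$, and

$$r:=d+\beta(w-y)=\nabla f(w)-\nabla f(w_K)-\zeta-\sum_{k<K}\beta_k(w-w_k)$$

satisfies $\mathbb E\|r\|^2=O(K^2\eta^2)$. A final gradient release at $w$ gives the server $d+\zeta'$, where $\zeta'$ is fresh centered noise.

*The outer loop.* Start from $x=v=z_0$. In each iteration, apply the step above at $y=(x+\theta v)/(1+\theta)$, and update

$$x^+=w,\qquad v^+=(1-\theta)v+\theta\big(w-(d+\zeta')/\mu\big).$$

Let $x^*$ minimize $F$. Put $\mathcal L=F(x)-F^*+\frac\mu2\|v-x^*\|^2$ and $c=w-d/\mu$. We have

$$\mathbb E_{\zeta'}\|v^+-x^*\|^2\le(1-\theta)\|v-x^*\|^2+\theta\|c-x^*\|^2-\theta(1-\theta)\|v-c\|^2+\theta^2\eta^2/\mu^2,$$

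$$\tfrac\mu2\|c-x^*\|^2\le F^*-F(w)+\tfrac{\|d\|^2}{2\mu},\qquad\tfrac\mu2\|v-c\|^2\ge\langle d,v-w\rangle+\tfrac{\|d\|^2}{2\mu}.$$

Together with $F(w)\le F(x)+\langle d,w-x\rangle$, these give

$$\mathbb E_{\zeta'}\mathcal L^+\le(1-\theta)\mathcal L+(1-\theta^2)\langle d,w-y\rangle+\frac{\theta^2}{2\mu}\big(\|d\|^2+\eta^2\big).$$

Now $\langle d,w-y\rangle\le(\|r\|^2-\|d\|^2)/(2\beta)$ and $(1-\theta^2)/\beta=\theta^2/\mu$, so the terms in $\|d\|^2$ cancel. Initially $\mathcal L\le G^2/\mu$. After $I$ iterations,

$$\mathbb E\mathcal L\le\frac{G^2}{\mu n^2}+O\Big(\frac{\theta K^2\eta^2}\mu\Big)=\tilde O\Big(\frac{G^2\alpha^2}\mu\Big).$$

Every call has condition number at most $n$, and $I=\tilde O(\sqrt{\kappa/n})$. The gradient count is therefore $\tilde O(In)=\tilde O(\sqrt{n\kappa})$. The round count is $\tilde O(I\sqrt n+n\alpha I^{3/2})=\tilde O(\sqrt\kappa+\kappa\alpha)$. ∎

### A.5 Proof of Theorem 4

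Let $T$ be the least power of two that is at least $\max\{K,10^7\}$. Take $\rho=\mu T/10^7$ and $W=R=1$, and define the other parameters as before.

In Algorithm 2, set $\lambda=0$ instead of releasing it, and let a slot's increment be a subgradient of its loss at $x_t$. The proof of Theorem 1 and the bound (4) still apply. Whenever the test in Step 1 passes, the path is exactly that of Algorithm 1 for $\Psi=f+e$.

The Lipschitz bound gives $F(\pi(x))\le\Psi(x)+G^2/(2\rho)$, and $\Psi\le F$. Hence

$$\Delta(z)\le F(z)-F^*+\frac{G^2}{2\rho},\qquad F(\pi(x))-F^*\le\Delta(x)+\frac{G^2}{2\rho}.$$

At the minimizer $x^\circ$ of $\Psi$, we have $\|\nabla e(x^\circ)\|\le G$. Smoothness of $e$ gives $\|\nabla e(x)-\nabla e(x^\circ)\|^2\le2\rho\Delta(x)$. Thus

$$\|q_t(x)\|^2\le8G^2+4\rho\Delta(x).$$

Moreover,

$$\mathbb E\Delta(x_0)\le\Delta(z)+G\gamma\sigma\sqrt p+\tfrac12\rho\gamma^2\sigma^2p\le\Delta(z)+\gamma G^2+p\tau.$$

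Since $4\gamma T\rho<0.001$, Theorem 2 yields

$$\mathbb EF(z^+)-F^*\le0.9\,(F(z)-F^*)+O\big(G^2/(\mu T)+Jp\tau\big).$$

Failure of the test in Step 1 adds at most $5G^2/(\mu n^2)$. Iterating $S$ times proves the error bound. Each epoch uses $T$ rounds and $Tb\le n+T$ subgradients. ∎

### A.6 Proof of Corollary 1

We use localization [13,15] and the following stability bound [24], which also holds for independent records with different distributions [15]. Let $\hat w$ minimize the empirical loss on $n'$ records plus a fixed $\mu'$-strongly convex function $g'$. Then for every fixed $y$,

$$\mathbb E[P(\hat w)+g'(\hat w)]\le P(y)+g'(y)+\frac{4G^2}{\mu'n'}.$$

Let $K=\lceil\log_2n\rceil$, and take $K$ disjoint parts of size $\lfloor M/K\rfloor$ from each dataset. Start from any $w_0\in\mathcal C$.

Phase $k=1,\dots,K$ uses the $k$-th parts. Its regularizer is the indicator of $\mathcal C$ plus $\frac{\mu_k}2\|\cdot-w_{k-1}\|^2$, with $\mu_k=2^kG\chi/D$. Each record enters only one phase, so running every phase with parameter $\omega$ is $\omega$-private.

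In general, solve each phase by Theorem 4 with parameter $\lceil\chi^{-2}\rceil\le n$. In the stated smooth case, use Theorem 3. There the condition number is at most

$$\max\{1,LD/(G\chi)\}\le\chi^{-2}\le\min\{n,\alpha^{-2}\}.$$

Both choices have the claimed costs. In either case, the output $w_k$ and the exact minimizer $\hat w_k$ satisfy

$$\mathbb E\|w_k-\hat w_k\|^2=\tilde O(G^2\chi^2/\mu_k^2).$$

Let $\hat w_0$ minimize $P$ on $\mathcal C$. Apply the stability bound with $y=\hat w_{k-1}$, conditionally on the earlier phases, and sum over $k$:

$$\mathbb EP(w_K)-P(\hat w_0)\le\frac{\mu_1D^2}2+\sum_{k=1}^K\tilde O\Big(\frac{G^2\chi^2}{\mu_k}\Big)+G\,\mathbb E\|w_K-\hat w_K\|=\tilde O(GD\chi).$$

The last step uses $2^K\ge n\ge1/\chi$. ∎
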